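\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amssymb,amsmath,enumerate,cite}

\newcommand{\V}{\mathcal V}
\newcommand{\E}{\mathcal E}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\dfb}{\stackrel{\Delta}{=}}
\DeclareMathOperator{\dist}{dist}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{prop}{Proposition}

\title{The Critical Growth of Weights in Consensus Algorithms with Constant Delays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Continuous-time averaging algorithms tolerate bounded communication delays under weak connectivity conditions, provided that the integrals of the weights over a delay window stay bounded. We determine how far this proviso can be relaxed on a fixed strongly connected graph with $n$ agents, $m$ directed links and constant positive delays. For almost all delays, consensus is guaranteed if the link weights stay between a positive constant and $(\ln t)^\gamma$, where $\gamma<m-n+1$. For all delays and all $\gamma>m-n+1$, we construct link weights $(1+o(1))(\ln t)^\gamma$ and a solution in which no agent's value converges. More precisely, for arbitrary constant positive delays and a slowly varying gain increasing to infinity, we find, up to a factor depending on the network, the relative perturbation of the weights that destroys consensus. It is determined by the arithmetic of the delays around the cycles. For bounded weights, the same construction gives matching stretched-exponential bounds on the worst-case convergence time for almost all delays. In contrast, if the cycle delays are incommensurate, the weights are bounded below and each agent keeps them in fixed proportions, no growth restriction is needed.
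\end{abstract}

\section{Introduction}

Iterative averaging is the basic mechanism by which autonomous agents reach agreement. When information travels along the links with a lag, the continuous-time algorithm takes the form
\begin{equation}\label{eq.alg}
\dot x_i(t)=\sum_{j\ne i}a_{ij}(t)\bigl(x_j(t-h_{ij})-x_i(t)\bigr),\qquad i\in\V.
\end{equation}
With bounded weights $a_{ij}(t)\ge0$ and a uniformly connected graph, consensus survives delays of any size~\cite{Moreau,Muenz}. Proskurnikov and Calafiore~\cite{PC} (see also~\cite{PC23}) replaced uniform connectivity by either aperiodic quasi-strong connectivity (AQSC) or persistent connectivity with non-instantaneous type-symmetry (NITS). Bounded weights with polynomially decaying excitation have since been treated in~\cite{CCP}.

Both continuous-time criteria of~\cite{PC} retain a restriction from above, Assumption~2 of that paper:
\begin{equation}\label{eq.load}
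\sup_{t\ge0}\int_t^{t+1}a_{ij}(s)\,ds<\infty\qquad\forall i,j.
\end{equation}
It excludes gains that grow without bound, although strong coupling is a standard means of enforcing agreement, and its interplay with delays is a topic of current research~\cite{JLS}. Appendix~A of~\cite{PC} shows that~\eqref{eq.load} cannot be deleted when the delays vary in time. That example has two agents, and its sawtooth delay makes them sample each other at the same instants. Constant delays, especially incommensurate ones, supply no such common clock. It is therefore natural to ask whether they require any growth restriction and, if so, which one.

Earlier work suggests two answers. Estimates of the usual kind lose a factor exponential in the integral~\eqref{eq.load}, so they stop at logarithmic growth. A logarithmic allowance of this type was obtained by Lorenz~\cite{Lorenz} for intercommunication intervals in the undelayed case. On the other hand, de~Bruijn~\cite{deBruijn} studied the scalar equation $\dot x(t)=a(t)(x(t-1)-x(t))$, where persistent oscillations appear under sufficiently fast power-law growth of $a$. General sufficient conditions for asymptotic constancy can be found in~\cite{AH}.

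We show that for networks the threshold lies on a different scale. Throughout, the graph is fixed and strongly connected, and the delays are constant and positive. Let $r$ be the number of directed links minus the number of agents plus one.

\textbf{First,} for weights that are bounded below and for almost all delays, the critical growth is $(\ln t)^r$, in the sense that the exponent $r$ is exact (Theorem~\ref{thm.exp}). Each additional link thus buys one more power of the logarithm. The counterexample above the threshold exists for \emph{all} delays, and its weights differ from a common smooth gain times a fixed matrix by a vanishing relative error.

\textbf{Second,} for all delays and all slowly varying gains increasing to infinity, we locate the critical size of this error up to a constant factor (Theorem~\ref{thm.ripple}). The same analysis applies within the hypotheses of~\cite{PC}. If bounded weights may deviate from their nominal values by any fixed percentage, and typical delays are multiplied by a large number $g$, the worst-case convergence time is $\exp(g^{1/r+o(1)})$ (Theorem~\ref{thm.time}).

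\textbf{Third,} we show that the threshold changes if the class of weights is narrowed or widened. For weights bounded below whose proportions are fixed at each agent, no growth restriction is needed exactly when the cycle delays are incommensurate (Theorem~\ref{thm.fixed}). If the links may be switched off, logarithmic growth destroys consensus for all delays (Proposition~\ref{prop.off}).

Sections~\ref{sec.prelim} and~\ref{sec.setup} fix the notation and introduce the arithmetic quantity that governs the problem. Section~\ref{sec.main} states the main results, and Section~\ref{sec.ext} treats the two other classes of weights. The proofs are gathered in Section~\ref{sec.proof} and the Appendix.

\section{Preliminaries}\label{sec.prelim}

A \emph{network} consists of a set $\V$ of $n\ge2$ agents, an irreducible nonnegative matrix $(\bar a_{ij})$ with zero diagonal, and constant delays $h_{ij}>0$ on the set of \emph{links} $\E\dfb\{(i,j):\bar a_{ij}>0\}$. We direct a link from the listener $i$ to the source $j$, opposite to~\cite{PC}, because our walks run backward in time. Put $\bar h\dfb\max h_{ij}$. The \emph{cycle rank} is $r\dfb|\E|-n+1\ge1$.

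The norm $|\cdot|$ and the distance $\dist$ are Euclidean. The letter $C$ denotes positive constants that may change from one occurrence to the next. These constants and those in $O(\cdot)$ depend only on the network. A positive $C^1$ function $f$ is \emph{slowly varying} if $t\dot f(t)/f(t)\to0$ as $t\to\infty$. In this case $f(t)=t^{o(1)}$, and $f(t')/f(t)\to1$ uniformly over $t'\in[t,2t]$. All powers of $\ln t$ are slowly varying.

Let $\pi$ be the positive probability vector with $\sum_j\pi_i\bar a_{ij}=\sum_j\pi_j\bar a_{ji}$ for all $i$. By irreducibility, the \emph{Poisson equation} $\sum_j\bar a_{ij}(y_j-y_i)=f_i$, $i\in\V$, has a solution if and only if $\sum_i\pi_if_i=0$. The solution is unique up to an additive constant.

\section{Problem setup. Cycle delays and resonances.}\label{sec.setup}

The weights in~\eqref{eq.alg} are nonnegative, locally summable and zero outside $\E$. A solution is specified by a starting time $t_*$ and a bounded measurable history on $[t_*-\bar h,t_*]$. As in~\cite{PC}, the algorithm \emph{establishes consensus} if, for each starting time and each history, all $x_i(t)$ tend to a common limit.

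Let $\lambda(t)$ and $\Lambda(t)$ be the infimum and supremum of $x_i(s)$ over $i\in\V$ and $s\in[t-\bar h,t]$, and put $D(t)\dfb\Lambda(t)-\lambda(t)$. We use two standard facts~\cite[Sect.~VII-A]{PC}. The function $\lambda$ is non-decreasing and $\Lambda$ is non-increasing, so $D(t)\to0$ implies consensus. Also, a \emph{supersolution}, that is, a locally absolutely continuous function obeying~\eqref{eq.alg} almost everywhere with ``$\ge$'', dominates every solution that it dominates on the initial interval. The latter follows from the variation of constants formula, whose kernel is nonnegative.

\textbf{Problem.} For a given network, find the fastest growth of the weights under which consensus is still guaranteed.

\subsection*{Cycle delays}

Fix an agent $o$ and a spanning tree, that is, $n-1$ links that connect $\V$ when directions are ignored. Give the tree links the \emph{label} $k_{ij}=0\in\Z^r$, and label the other $r$ links by the $r$ coordinate vectors. There are unique $c\in\R^r$ and $\phi\in\R^{\V}$ with
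\begin{equation}\label{eq.gauge}
h_{ij}=c^\top k_{ij}+\phi_i-\phi_j\quad\forall(i,j)\in\E,\qquad\phi_o=0.
\end{equation}
Indeed, the tree links determine $\phi$, and the others then determine $c$. The entries of $c$ are the signed sums of delays around the fundamental cycles. A walk from $i$ to $j$ whose labels sum to $k$ has total delay $c^\top k+\phi_i-\phi_j$. In particular, $c\ne0$.

Let $d\in\{1,\dots,r\}$ be the dimension over $\mathbb Q$ of the span of $c_1,\dots,c_r$. The cycle delays are \emph{commensurate} if $d=1$. Since $h\mapsto c$ is a linear surjection, $d=r$ for Lebesgue almost all delays.

\begin{defn}
The \emph{resonance defect} of the network at gain $g\ge1$ is
\begin{equation}\label{eq.defect}
\Delta(g)\dfb\min_{\omega\ge1}\max\bigl\{\omega/g,\ \dist(\omega c,\Z^r)\bigr\}.
\end{equation}
\end{defn}

The defect is small if some frequency $\omega$, well below the agents' bandwidth $g$, returns almost in phase around every cycle. Clearly, $\Delta$ is non-increasing and $\Delta(g)\ge1/g$. The following lemma, proved in the Appendix, restates classical results on Diophantine approximation.

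\begin{lem}\label{lem.arith}
For all delays, $\Delta(g)\le Cg^{-1/d}$. For almost all delays, and whenever all delays are algebraic numbers,
\begin{equation}\label{eq.typical}
\Delta(g)=g^{-1/d+o(1)}\quad\text{as }g\to\infty.
\end{equation}
\end{lem}

\section{The critical growth of the weights}\label{sec.main}

\subsection{Consensus criteria and matching counterexamples}

\begin{thm}\label{thm.exp}
For every network, the following statements hold.
\begin{enumerate}[(i)]
\item Assume~\eqref{eq.typical}, and let $\varepsilon>0$ and $0<\gamma<d$. If $\varepsilon\le a_{ij}(t)\le(\ln t)^\gamma$ for all links and all large $t$, then~\eqref{eq.alg} establishes consensus.
\item For each $\gamma>d$ there exist weights $a_{ij}(t)=(1+o(1))\,\bar a_{ij}(\ln t)^\gamma$ and a solution in which no $x_i(t)$ converges. Such a solution also exists for some weights with $1\le a_{ij}(t)\le C(\ln t)^d$ on all links for large $t$.
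\end{enumerate}
In particular, for almost all delays the critical exponent is the cycle rank $r$.
\end{thm}

For example, take three agents, each listening to both others. The critical exponent is $1$ for equal delays, $3$ for the symmetric delays $1,\sqrt2,\sqrt3$, and $4$ for almost all delays. On the complete graph with $n$ nodes it is $(n-1)^2$ for almost all delays.

Statement (ii) comes from a sharper result, which needs no arithmetic assumption. We say that the weights have \emph{gain} $g$ and \emph{ripple} $\rho$ if
\begin{equation}\label{eq.ripple}
|a_{ij}(t)-g(t)\bar a_{ij}|\le\rho(t)\,g(t)\,\bar a_{ij}\qquad\forall i,j,t.
\end{equation}

\begin{thm}\label{thm.ripple}
For every network there exist $\varkappa_1,\varkappa_2>0$ with the following property. Let $g$ and $\rho\le1/4$ be slowly varying, with $g$ non-decreasing and $g(t)\to\infty$.
\begin{enumerate}[(i)]
\item If $\rho(t)\le\varkappa_1\Delta(g(t))\ln t$ for large $t$, then~\eqref{eq.alg} establishes consensus for all weights obeying~\eqref{eq.ripple}.
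\item If $\rho(t)\ge\varkappa_2\Delta(g(t))\ln t$ for large $t$, then some weights obeying~\eqref{eq.ripple} admit a solution with values in $[0,1]$ such that
\[
\liminf_{t\to\infty}x_i(t)\le\tfrac18,\qquad\limsup_{t\to\infty}x_i(t)\ge\tfrac78\qquad\forall i\in\V.
\]
\end{enumerate}
\end{thm}

\begin{rem}
The weights in (ii) are prescribed functions of time and use no state feedback. Consensus fails in the sense of~\cite{PC}, because the limits do not exist. We make no claim about the instantaneous differences $x_i(t)-x_j(t)$.
\end{rem}

\subsection{Bounded weights: the convergence time}

For constant $g$ and $\rho$, let $T(g,\rho)$ be the worst-case halving time. This is the infimum of those $t$ for which $D(t)\le D(0)/2$ holds for all weights obeying~\eqref{eq.ripple} and all solutions started at $0$.

\begin{thm}\label{thm.time}
For every network, all sufficiently large $g$ and all $\rho\in[0,1/2]$,
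\[
\frac1{Cg}\exp\Bigl(\frac{\rho}{C\Delta(g)}\Bigr)\le T(g,\rho)\le g^C\exp\Bigl(\frac{C\rho}{\Delta(g)}\Bigr).
\]
\end{thm}

Stretching time by the factor $g$ gives weights within $(1\pm\rho)\bar a_{ij}$ and delays $gh_{ij}$. For $\rho=0$ the halving time is at most polynomial in $g$. For each fixed $\rho\in(0,1/2]$ it is superpolynomial for all delays, and it equals $\exp(g^{1/r+o(1)})$ for almost all delays.

\subsection{Relation to earlier results and methods}

The weights in Theorem~\ref{thm.ripple}(ii) are AQSC, as one sees by choosing $t_p$ with $\int_{t_p}^{t_{p+1}}g\,dt=1$. On a bidirectional graph they also have the NITS property, with the same sequence. Hence~\eqref{eq.load} is the only hypothesis of~\cite[Theorems~1 and~3]{PC} that they violate, and no choice of constant positive delays makes it superfluous. Theorem~\ref{thm.time} limits quantitative improvements of~\cite[Theorem~1]{PC}: the convergence time admits no bound polynomial in $\bar h$, even for a fixed graph, constant delays and nearly constant weights.

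Several ideas in the proofs are borrowed. Slow consensus was derived from the trapping of a random walk by Olshevsky and Tsitsiklis~\cite{OT}. Their trap is a part of a large switching graph, whereas ours is a set of time instants. The correctors in Subsection~\ref{subsec.barrier} follow the perturbed test function method~\cite{Evans}, and the change of measure in Subsection~\ref{subsec.harnack} is the usual device for large deviation lower bounds~\cite{KL}. The distinction between commensurate and incommensurate delays, and the propagation of near-maxima used for Theorem~\ref{thm.fixed}, come from renewal theory~\cite[Ch.~XI]{Feller}. To our knowledge, the thresholds in Theorems~\ref{thm.exp}--\ref{thm.time} have not appeared before.

\section{Further extensions}\label{sec.ext}

\subsection{Weights in fixed proportions}

When $d\ge2$, it is the factor $1+o(1)$ in Theorem~\ref{thm.exp}(ii) that destroys consensus. Growth alone, however fast or irregular, does not.

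\begin{thm}\label{thm.fixed}
Algorithm~\eqref{eq.alg} establishes consensus for all weights $a_{ij}(t)=\alpha_i(t)\bar a_{ij}$, where the $\alpha_i$ are locally summable and $\inf_{i,t}\alpha_i(t)>0$, if and only if $d\ge2$.
\end{thm}

The ``only if'' part is a network version of the phenomenon studied in~\cite{deBruijn}.

\subsection{Intermittent communication}

The pointwise lower bounds in Theorems~\ref{thm.exp}(i) and~\ref{thm.fixed} cannot, in general, be replaced by lower bounds on integrals over a window of fixed length.

\begin{prop}\label{prop.off}
For every network there exist $M>0$ and a periodic function $\chi(t)\in\{0,1\}$, equal to $1$ half of the time, such that~\eqref{eq.alg} with $a_{ij}(t)=M\chi(t)\bar a_{ij}\ln t$, $t\ge1$, does not establish consensus.
\end{prop}

\section{Technical proofs}\label{sec.proof}

Put $v\dfb\sum_{i,j}\pi_i\bar a_{ij}k_{ij}$. By~\eqref{eq.gauge}, $c^\top v=\sum_{i,j}\pi_i\bar a_{ij}h_{ij}>0$. Using Lemma~\ref{lem.arith}, fix $g_0\ge2$ such that $\Delta(g)<\min\{1/2,|c|\}$ for $g\ge g_0$. We write $N\dfb1/\Delta(g)$, so that $2<N\le g$ for $g\ge g_0$.

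\subsection{A lattice associated with the delays}

Let $B_g\dfb I+gvc^\top$. Since $c^\top B_gy=(1+gc^\top v)c^\top y$ and $y=B_gy-gv\,c^\top y$,
\begin{equation}\label{eq.norm}
|y|+g|c^\top y|\le C|B_gy|\qquad\forall y\in\R^r,\ g\ge1.
\end{equation}

\begin{lem}\label{lem.lattice}
Let $g\ge g_0$.
\begin{enumerate}[(a)]
\item For each $s\in\R$ there is $m\in\Z^r$ with $|m|\le C(N+|s|)$ and $|c^\top m-s|\le CN/g$.
\item There is $q\in\Z^r$ with coprime entries and $|q|\le Cg$ such that $|B_{g'}y|\ge N/C_0$ whenever $g'\ge g$ and $q^\top y\in\frac12+\Z$. Here $C_0$ depends only on the network.
\end{enumerate}
\end{lem}
\begin{IEEEproof}
(a) We use the transference theorem~\cite{Ban}: the covering radius of a full-rank lattice in $\R^r$, multiplied by the length of the shortest nonzero vector of its dual, is at most $r/2$.

Let $\xi\ne0$ belong to the dual of $B_g\Z^r$. Then $\xi+\omega c\in\Z^r\setminus\{0\}$, where $\omega=gv^\top\xi$, and we may assume $\omega\ge0$. If $|\xi|\le1/2$, then $\omega|c|\ge1/2$. Testing~\eqref{eq.defect} with $\lceil2|c|\rceil\omega\ge1$ gives $\Delta(g)\le C|\xi|$. This inequality is trivial if $|\xi|>1/2$. The covering radius is therefore at most $CN$, so $|B_g(m-sc/|c|^2)|\le CN$ for some $m\in\Z^r$. Now apply~\eqref{eq.norm}.

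(b) Let $\omega$ attain the minimum in~\eqref{eq.defect}, and let $q$ be an integer vector nearest to $\omega c$. Then $|q|\le Cg$, and $q\ne0$ because $\Delta(g)<|c|$. By~\eqref{eq.norm},
\[
|q^\top y|\le\Delta(g)\bigl(|y|+g|c^\top y|\bigr)\le C\Delta(g)|B_{g'}y|\qquad\forall y\in\R^r.
\]
Dividing $q$ by the greatest common divisor of its entries preserves this inequality, and (b) follows.
\end{IEEEproof}

\subsection{Contraction estimates}\label{subsec.harnack}

Given $k\in\R^r$ and $i\in\V$, there is exactly one real flow on $\E$ that takes the values $k_1,\dots,k_r$ on the non-tree links and carries one unit from $i$ to $o$ (a circulation if $i=o$). One finds it by removing the leaves of the tree in turn. It is affine in $k$ and integer for integer $k$. Denote the circulation by $f(k)$. Then $f$ is linear and $f_{ij}(v)=\pi_i\bar a_{ij}$. Fix $\delta>0$ such that
\begin{equation}\label{eq.delta}
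\tfrac12\le f_{ij}(\tilde v)/(\pi_i\bar a_{ij})\le2\qquad\text{on all links whenever }|\tilde v-v|\le2\delta.
\end{equation}

Let $L_0\ge2$ be a large constant. Call $(k,L)\in\Z^r\times[L_0,\infty)$ \emph{admissible} if $|k-Lv|\le\delta L$. For such a pair, the integer flow from $i$ to $o$ equals $Lf(k/L)+O(1)$, so it is positive on every link. By Euler's theorem on directed multigraphs,
\begin{equation}\label{eq.walk}
\text{from each $i$ there is a walk to $o$ with label sum $k$ and at most $CL$ links.}
\end{equation}

\begin{lem}\label{lem.harnack}
Let $(k,L)$ be admissible, let $g\ge1$ be constant, and put $s\dfb t-\phi_i-c^\top k-L/g$. Suppose that $x$ is nonnegative on $[s-\bar h,t]$ and obeys~\eqref{eq.alg} on $[s,t]$.
\begin{enumerate}[(a)]
\item If $K\ge2$ and every link weight divided by its nominal value $\bar a_{lj}$ lies in $[g/K,2g]$ on $[s,t]$, then $x_i(t)\ge K^{-CL}x_o(s)$.
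\item If~\eqref{eq.ripple} holds on $[s,t]$ with a constant $\rho\le1/2$, then
\[
x_i(t)\ge L^{-C}\exp\bigl(-C\rho^2L-C|k-Lv|^2/L\bigr)\,x_o(s).
\]
\end{enumerate}
\end{lem}
\begin{IEEEproof}
(a) Put $\alpha\dfb2\max_l\sum_j\bar a_{lj}$. The functions $y_l(\xi)=e^{\alpha g\xi}x_l(\xi)$ are non-decreasing on $[s,t]$, and $\dot y_l(\xi)\ge a_{lj}(\xi)e^{\alpha gh_{lj}}y_j(\xi-h_{lj})$ for each link $(l,j)$. Integration over $[\xi-\tau,\xi]$ gives
\[
x_l(\xi)\ge\frac{\bar a_{lj}g\tau}{K}\,e^{-\alpha g\tau}x_j(\xi-h_{lj}-\tau)\qquad\text{if }\xi-h_{lj}-\tau\ge s.
\]
Apply this along the $M\le CL$ links of the walk~\eqref{eq.walk}, with $\tau=L/(gM)$. The final instant is $s$, and the product of the factors is at least $(CK)^{-M}e^{-\alpha L}\ge K^{-CL}$.

(b) For $L<2L_0$ the claim follows from (a). For $L\ge2L_0$ we reduce $L$ to $L/2$.

\textbf{Step 1.} Define a jump process $(I_\sigma,\tau_\sigma)$, $0\le\sigma\le L/2$, starting from $(i,t)$. Between jumps, $\tau_\sigma$ decreases at speed $1/g$. A jump along the link $(l,j)$, where $l=I_\sigma$, occurs at rate $a_{lj}(\tau_\sigma)/g$ and decreases $\tau_\sigma$ by $h_{lj}$. When $\tau_\sigma<s$, we use the rates $\bar a_{lj}$ instead. Let $\mathbb P$ be the law of the process and $Y$ the sum of the labels of its jumps.

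The variation of constants formula for the $i$th equation of~\eqref{eq.alg} is the decomposition of this process according to its first jump. Iterating the formula and dropping the nonnegative terms that leave $[s,t]$, we obtain
\begin{equation}\label{eq.repr}
x_i(t)\ge\mathbb E_{\mathbb P}\bigl[x_{I_{L/2}}(\tau_{L/2});\ \tau_{L/2}\ge s\bigr].
\end{equation}
The iteration is finite, since the delays are positive.

\textbf{Step 2.} Put $\tilde v\dfb v+2(k-Lv)/L$, and let $\tilde{\mathbb P}$ be the law obtained with the constant rates $\tilde a_{lj}=f_{lj}(\tilde v)/\pi_l$. These rates have the stationary distribution $\pi$, so the equations $\sum_j\tilde a_{lj}(k_{lj}+\tilde\psi_j-\tilde\psi_l)=\tilde v$ have a solution with $\tilde\psi_o=0$. It is bounded uniformly in $\tilde v$, by~\eqref{eq.delta} and compactness. Under $\tilde{\mathbb P}$, the running label sum plus $\tilde\psi_{I_\sigma}-\sigma\tilde v$ is a martingale with bounded jumps and rates. Chebyshev's inequality gives a constant $C_1$, independent of $L_0$, such that
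\[
\tilde{\mathbb P}(\Omega)\ge\tfrac12,\qquad\Omega\dfb\bigl\{|Y-L\tilde v/2|\le C_1\sqrt L\bigr\}.
\]

By the likelihood ratio formula for jump processes~\cite[Ch.~VI]{Bremaud}, the relative entropy $H$ of $\tilde{\mathbb P}$ with respect to $\mathbb P$ is the $\tilde{\mathbb P}$-expected time integral of $\sum(\tilde p\ln(\tilde p/p)-\tilde p+p)$. Here $\tilde p$ and $p$ are the two rates of a link leaving the current node. Each term is at most $(\tilde p-p)^2/p$, whence
\[
H\le C\bigl(\rho^2L+|k-Lv|^2/L\bigr).
\]
The entropy inequality $H\ge\tilde{\mathbb P}(\Omega)\ln(1/\mathbb P(\Omega))-\ln2$ now yields $\mathbb P(\Omega)\ge\frac14e^{-2H}$.

\textbf{Step 3.} On $\Omega$, the vector $k'=k-Y$ satisfies $|k'-Lv/2|\le C_1\sqrt L$. Thus $(k',L/2)$ is admissible, provided that $L_0\ge2C_1^2/\delta^2$. By~\eqref{eq.gauge}, the final state $(i',t')$ of the process satisfies
\[
s=t'-\phi_{i'}-c^\top k'-L/(2g),
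\]
and $t'\ge s$ by~\eqref{eq.walk}. Only finitely many triples $(i',t',k')$ occur on $\Omega$. By~\eqref{eq.repr}, one of them satisfies $x_i(t)\ge\frac14e^{-2H}x_{i'}(t')$.

Repeat the argument from $(i',t')$ with the pair $(k',L/2)$, and continue until the second entry is below $2L_0$. There are at most $\log_2L$ steps. For $l\ge1$, the step with second entry $L/2^l$ has entropy at most $C(\rho^2L/2^l+1)$. Multiplying the estimates proves (b).
\end{IEEEproof}

\begin{lem}\label{lem.contract}
Let $g\ge g_0$ be constant and $T\ge t_*$. If the weights obey the bounds of Lemma~\ref{lem.harnack}(a) or~\ref{lem.harnack}(b) on $[T,T+CN^2]$, then $D(T+CN^2)\le(1-\vartheta)D(T)$, where, respectively,
\[
\text{(a)}\quad\vartheta=K^{-CN},\qquad\qquad\text{(b)}\quad\vartheta=N^{-C}e^{-C\rho N}.
\]
\end{lem}
\begin{IEEEproof}
In case (b) we may increase $\rho$ and assume $\rho\ge1/N$. Take $L=C_2N$ in case (a) and $L=C_2N/\rho$ in case (b). Put $T'=T+C_3L\le T+CN^2$, where $C_2,C_3$ are large constants.

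Consider any $i,i'\in\V$ and $t,t'\in[T'-\bar h,T']$. Let $k$ be an integer vector nearest to $Lv$. Apply Lemma~\ref{lem.lattice}(a) to the bounded number $y=(t'-\phi_{i'})-(t-\phi_i)$, and put
\[
k'=k+m,\qquad L'=L+g(y-c^\top m).
\]
Then $|L'-L|\le CN$ and $|k'-L'v|\le CN$, with $C$ independent of $C_2$. Hence both $(k,L)$ and $(k',L')$ are admissible for large $C_2$. Moreover,
\[
s\dfb t-\phi_i-c^\top k-L/g=t'-\phi_{i'}-c^\top k'-L'/g,
\]
and $s\ge T$ for large $C_3$. Lemma~\ref{lem.harnack}, applied to the solutions $x-\lambda(T)$ and $\Lambda(T)-x$, gives
\[
x_i(t)-\lambda(T)\ge\vartheta\,(x_o(s)-\lambda(T)),\qquad\Lambda(T)-x_{i'}(t')\ge\vartheta\,(\Lambda(T)-x_o(s)).
\]
Adding these, we get $x_{i'}(t')-x_i(t)\le(1-\vartheta)D(T)$. Thus $D(T')\le(1-\vartheta)D(T)$.
\end{IEEEproof}

\subsection{Construction of the oscillating solution}\label{subsec.barrier}

We assign to each agent two disjoint sets of instants. On the first set its value stays near $0$, and on the second near $1$. The ripple favors those links whose delayed instant lies deeper inside the corresponding set of the source. The depth is measured by a vector in $\R^r$, and a shift $u$ of this vector separates the two sets.

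\begin{lem}\label{lem.barrier}
There exist $\nu,C_*>0$, depending only on the network, with the following property. Let $g\ge1$, $\rho\in(0,1/2]$, $R\ge C_*/\rho$ and $u\in\R^r$ be locally Lipschitz functions on $[T-\bar h,\infty)$ such that
\begin{gather}
|\dot g|/g+|\dot\rho|/\rho+|\dot R|/R+|\dot u|\le(gR)^{-2}\quad\text{almost everywhere},\label{eq.slow}\\
|B_{g(t)}(u(t)+m)|>2R(t)\qquad\forall m\in\Z^r\ \ \forall t.\label{eq.sep}
\end{gather}
Put $E(t)\dfb\int_T^tg\,e^{-\nu\rho R}\,ds$. Then there exist weights obeying~\eqref{eq.ripple} and a solution with values in $[0,1]$, started at $T$, such that every $x_i$ takes a value $\le1/8$ and a value $\ge7/8$ on each interval $[t-C_*,t]\subset[T,\infty)$ with $E(t)\le1/16$.
\end{lem}
\begin{IEEEproof}
We first choose a small $\eta\in(0,1)$ and then a large $C_*\ge12/\eta^2$. The constants in $O(\cdot)$ are independent of both. Put $\nu\dfb\eta^2/4$ and $\beta(t)\dfb\eta\rho(t)$. Then $1/R\le\eta\beta$ and $\beta^2\le\eta\beta$.

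\textbf{Step 1: correctors.} The Poisson equation provides vectors $\psi_i\in\R^r$ such that
\begin{equation}\label{eq.psi}
\zeta_{ij}\dfb k_{ij}+\psi_j-\psi_i\qquad\text{satisfy}\qquad\sum\nolimits_j\bar a_{ij}\zeta_{ij}=v\quad\forall i.
\end{equation}
Let $S_i\dfb\sum_j\bar a_{ij}\zeta_{ij}\zeta_{ij}^\top$ and $S\dfb\sum_i\pi_iS_i$. The matrix $S$ is positive definite. Indeed, if $p^\top\zeta_{ij}=0$ on all links, the tree links show that $p^\top\psi_i$ is independent of $i$, and the other links then give $p=0$. Solving the Poisson equation entrywise, we find symmetric matrices $P_i$ with
\begin{equation}\label{eq.P}
\sum\nolimits_j\bar a_{ij}(P_j-P_i)=S_i-S\qquad\forall i.
\end{equation}
After adding a common multiple of the identity, all $P_i$ are positive semidefinite.

\textbf{Step 2: coordinates.} Let $w(t)\dfb gv/(1+gc^\top v)$. Then $B_gw=gv$ and $B_g(I-wc^\top)=I$. For $k\in\Z^r$ define
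\[
y_i^k(t)\dfb k+u(t)-\int_T^tw(s)\,ds+\phi_iw(t),\qquad z_i^k(t)\dfb B_{g(t)}y_i^k(t)-\psi_i.
\]
If $t\ge T$ and $|z_i^k(t)|\le R(t)$, then
\begin{equation}\label{eq.z}
\dot z_i^k(t)=-gv+O(1/R),\qquad z_j^{k-k_{ij}}(t-h_{ij})=z_i^k(t)-\zeta_{ij}+O(1/R),
\end{equation}
the first relation holding almost everywhere. For constant $g$ and $u$ both relations are exact, because~\eqref{eq.gauge} gives $y_j^{k-k_{ij}}(t-h_{ij})=y_i^k(t)-(I-wc^\top)k_{ij}$.

In general, \eqref{eq.slow} bounds the derivative of $(gR)^2$ by $2$ in absolute value. Therefore, on $[t-\bar h,t]$, the derivatives of $u$, $w$, $\ln g$, $\ln\beta$ and $\ln R$ are $O((gR)^{-2})$, with $g,R$ evaluated at $t$. Also, $|y_i^k(t)|\le CR$ by~\eqref{eq.norm}, and $B_g=O(g)$. Freezing the parameters at time $t$ thus causes an error $O(gR\cdot(gR)^{-2})=O(1/R)$, which proves~\eqref{eq.z}.

\textbf{Step 3: one barrier.} With $z=z_i^k(t)$, put
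\[
\Phi_i^k(t)\dfb\eta\beta\Bigl[\frac{|z|^2-R^2}{2R}+\beta\,\frac{z^\top P_iz}{R^2}\Bigr],\qquad W_i(t)\dfb\min\Bigl\{1,\ \min_{k\in\Z^r}e^{\Phi_i^k(t)}\Bigr\}.
\]
The inequality $\Phi_i^k\le0$ forces $|z|\le R$. Hence only finitely many $k$ matter on a bounded interval, and $W_i$ is locally Lipschitz. Since $R\ge2C_*$ is large,
\begin{equation}\label{eq.core}
|z|\le R/2\quad\Longrightarrow\quad e^{\Phi_i^k}\le e^{-\nu\rho R}\le e^{-3}<1/16.
\end{equation}

Where $W_i(t)<1$, let $k$ be the first minimizer in a fixed enumeration of $\Z^r$, put $p\dfb z_i^k(t)/R(t)$, and define the weights of agent $i$ by
\begin{equation}\label{eq.weights}
a_{ij}(t)\dfb g(t)\,\bar a_{ij}\bigl(1+\beta(t)\,p^\top\zeta_{ij}\bigr).
\end{equation}
They are measurable, and they obey~\eqref{eq.ripple} for small $\eta$ because $|p|\le1$. By Step~2,
\begin{align*}
\Phi_j^{k-k_{ij}}(t-h_{ij})-\Phi_i^k(t)&=\eta\beta\bigl[-p^\top\zeta_{ij}+\beta p^\top(P_j-P_i)p+O(1/R)\bigr],\\
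\dot\Phi_i^k(t)&=g\eta\beta\bigl[-p^\top v+O(1/R)\bigr].
\end{align*}
The variation of $\beta$ and $R$ contributes $O(\eta\beta R\,(gR)^{-2})$ and is included in these errors. Using $e^\xi-1=\xi+O(\xi^2)$ with~\eqref{eq.psi} and~\eqref{eq.P}, we find
\begin{align*}
&\sum_ja_{ij}\Bigl(e^{\Phi_j^{k-k_{ij}}(t-h_{ij})-\Phi_i^k(t)}-1\Bigr)-\dot\Phi_i^k(t)\\
&\qquad=g\eta\beta\bigl[-p^\top v-\beta p^\top S_ip+\beta p^\top(S_i-S)p+p^\top v+O(\eta\beta)\bigr]\\
&\qquad=g\eta\beta^2\bigl[-p^\top Sp+O(\eta)\bigr].
\end{align*}
For small $\eta$, the last expression is at most $g$ for all $|p|\le1$, and it is negative if $|p|\ge1/2$.

At almost every such $t$, the functions $W_i\le e^{\Phi_i^k}$ touch and have equal derivatives. Also, $W_j\le e^{\Phi_j^{k-k_{ij}}}$ everywhere. Multiplying the preceding estimate by $e^{\Phi_i^k(t)}$, and using~\eqref{eq.core} when $|p|\le1/2$, we obtain
\begin{equation}\label{eq.super}
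\dot W_i(t)\ge\sum\nolimits_ja_{ij}(t)\bigl(W_j(t-h_{ij})-W_i(t)\bigr)-g\,e^{-\nu\rho R}.
\end{equation}
At almost every $t$ with $W_i(t)=1$ we have $\dot W_i(t)=0$, so~\eqref{eq.super} holds there for \emph{any} nonnegative weights.

\textbf{Step 4: the barrier is recurrently small.} Fix $i$ and an interval of length $C_*$ with midpoint $t_0$. Choose $k$ with $|y_i^k(t_0)|\le\sqrt r$. We have $\dot y_i^k=-w+O(C_*^{-2})$, where $w$ is bounded and $c^\top w\ge c^\top v/(1+c^\top v)>0$. Hence $c^\top y_i^k$ vanishes at some instant within $O(1)$ of $t_0$, and this instant lies in the interval if $C_*$ is large. There $z_i^k=y_i^k-\psi_i=O(1)$, so $W_i<1/16$ by~\eqref{eq.core}.

\textbf{Step 5: two barriers.} Let $W^1$ be the function just constructed, and let $W^0$ be the one obtained with $u\equiv0$. If $W_i^0(t)<1$ and $W_i^1(t)<1$, then subtracting the two vectors $z$ gives $|B_{g(t)}(u(t)+m)|\le2R(t)$ for some $m\in\Z^r$, contrary to~\eqref{eq.sep}. The two prescriptions~\eqref{eq.weights} therefore never conflict. Where neither applies, set $a_{ij}=g\bar a_{ij}$. Then both $W^0$ and $W^1$ obey~\eqref{eq.super}.

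Extend $E$ by zero to $t<T$. Since $E$ is non-decreasing and common to all agents, $W^0+E$ and $W^1+E$ are supersolutions. Let $x$ be the solution with history $W^0$ on $[T-\bar h,T]$. On that interval $1-x\le W^1$, because one of $W_i^0,W_i^1$ equals $1$. Hence
\[
1-W_i^1(t)-E(t)\le x_i(t)\le W_i^0(t)+E(t)\qquad\forall t\ge T,
\]
and Step~4 completes the proof.
\end{IEEEproof}

\subsection{Proofs of Theorems~\ref{thm.exp}--\ref{thm.time}}

We will use the following observation. If
\begin{equation}\label{eq.sqrt}
D(T+\sqrt T)\le(1-T^{-1/2})D(T)\qquad\text{for all large }T,
\end{equation}
then $TD(T)$ does not increase along the iterates of $T\mapsto T+\sqrt T$, so $D(t)\to0$.

\subsubsection{Proof of Theorem~\ref{thm.ripple}(i)}
For large $T$, let $N=1/\Delta(g(T))$. Then $N\to\infty$ and $N=T^{o(1)}$. On $[T,T+\sqrt T]$ we have $g(t)/g(T)=1+o(T^{-1/2})$. The weights there obey~\eqref{eq.ripple} with the constant gain $g(T)$ and the constant ripple
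\[
\rho'=\min\{1/4,\ 2\varkappa_1N^{-1}\ln T\}+N^{-1}\le1/2.
\]
Lemma~\ref{lem.contract}(b) applies with $\vartheta\ge T^{-2C\varkappa_1-o(1)}$. Since $CN^2\le\sqrt T$, this gives~\eqref{eq.sqrt} for small $\varkappa_1$. $\blacksquare$

\subsubsection{Proof of Theorem~\ref{thm.ripple}(ii)}
Take $R(t)=3\ln t/(\nu\rho(t))$ and $\varkappa_2=15C_0/\nu$. Then $R$ is slowly varying, $\rho R\to\infty$, and for large $t$
\begin{equation}\label{eq.R}
1/\Delta(g(t))\ge5C_0R(t).
\end{equation}
The function $ge^{-\nu\rho R}=gt^{-3}$ is summable, so $E(\infty)\le1/16$ for large $T$. It remains to construct $u$. The best resonance changes as the gain grows, and $u$ must pass from one resonance to the next without violating~\eqref{eq.sep}.

For large $l$, put $t_l=2^l$ and let $q_l$ be the vector from Lemma~\ref{lem.lattice}(b) for the gain $g(t_l)$. Each $q_l$ is nonzero modulo $2$. Since $(\Z/2\Z)^r$ is not a union of two proper subspaces, there is $y_l\in\{0,\frac12\}^r$ such that both $q_{l-1}^\top y_l$ and $q_l^\top y_l$ lie in $\frac12+\Z$. Thus $q_l^\top(y_{l+1}-y_l)$ is an integer of size $O(|q_l|)$. B\'ezout's identity, whose coefficients can be chosen of size $O(|q_l|)$, gives $m_l\in\Z^r$ with
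\[
q_l^\top(y_{l+1}-y_l-m_l)=0,\qquad|m_l|\le C|q_l|^2\le Cg(t_l)^2.
\]

Let $u$ equal $y_l$ at the first of the instants $t_l$, and let it be continuous and affine on each $[t_l,t_{l+1}]$, with increment $y_{l+1}-y_l-m_l$. Then $u(t_l)\in y_l+\Z^r$, and $q_l^\top u(t)\in\frac12+\Z$ throughout $[t_l,t_{l+1}]$. On this interval, Lemma~\ref{lem.lattice}(b), the monotonicity of $g$ and~\eqref{eq.R} yield
\[
|B_{g(t)}(u(t)+m)|\ge5R(t_l)>2R(t)\qquad\forall m\in\Z^r.
\]
This is~\eqref{eq.sep}. The left-hand side of~\eqref{eq.slow} is at most $t^{-1+o(1)}$, whereas $gR=t^{o(1)}$. Hence Lemma~\ref{lem.barrier} applies for large $T$. Before $T$ we use the weights $g\bar a_{ij}$. $\blacksquare$

\subsubsection{Proof of Theorem~\ref{thm.exp}}
(i) On $[T,2T]$, the bounds of Lemma~\ref{lem.harnack}(a) hold with $g=C(\ln T)^\gamma$ and $K=Cg/\varepsilon$. By~\eqref{eq.typical}, $N\ln K=(\ln T)^{\gamma/d+o(1)}=o(\ln T)$. Lemma~\ref{lem.contract}(a) applies with $\vartheta=T^{-o(1)}$ and gives~\eqref{eq.sqrt}.

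(ii) Recall that $\Delta(g)\le Cg^{-1/d}$. For the first claim, apply Theorem~\ref{thm.ripple}(ii) with $g=(\ln t)^\gamma$ and $\rho=C\varkappa_2(\ln t)^{1-\gamma/d}$ for large $t$. For the second, take $\rho=1/4$ and $g=(4C\varkappa_2\ln t)^d$. The last sentence of the theorem follows from Lemma~\ref{lem.arith}. $\blacksquare$

\subsubsection{Proof of Theorem~\ref{thm.time}}
Applying Lemma~\ref{lem.contract}(b) $\lceil1/\vartheta\rceil$ times and using $N\le g$, we get the upper bound.

For the lower bound, note first that $T(g,\rho)\ge\bar h$, as any history with values in $[0,1]$ and with both $0$ and $1$ among the entries of $x(0)$ shows. Put $R=N/(3C_0)$. If $\rho R<C_*$, this already suffices. Otherwise, choose a constant $u$ with $q^\top u=1/2$, where $q$ is given by Lemma~\ref{lem.lattice}(b). Lemma~\ref{lem.barrier}, with starting time $0$, gives a solution with $D(0)\le1$ and $D(t-C_*)\ge3/4$ whenever $C_*\le t\le e^{\nu\rho R}/(16g)$. Therefore
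\[
(1+C_*/\bar h)\,T(g,\rho)\ge T(g,\rho)+C_*\ge e^{\nu\rho R}/(16g).\qquad\blacksquare
\]

\subsection{Proof of Theorem~\ref{thm.fixed}}

Absorbing the row sums into $\alpha_i$, we may assume that $(\bar a_{ij})$ is stochastic and $\alpha_i\ge\varepsilon>0$. Then $\dot x_i=\alpha_i(y_i-x_i)$, where $y_i(t)\dfb\sum_j\bar a_{ij}x_j(t-h_{ij})$. Put $h_*\dfb\min h_{ij}$. In Steps~1--3 we assume $d\ge2$.

\textbf{Step 1: the variation over a window stays bounded.} For $t\ge t_*+\bar h$, the function $y_i$ is locally absolutely continuous. Since $\dot x_i$ has the sign of $y_i-x_i$, we have $\frac d{dt}|y_i-x_i|\le|\dot y_i|-|\dot x_i|$ almost everywhere. Together with $\sum_i\pi_i\bar a_{ij}=\pi_j$, this shows that
\[
\sum_i\pi_i|y_i(t)-x_i(t)|+\sum_{i,j}\pi_i\bar a_{ij}\int_{t-h_{ij}}^t|\dot x_j(s)|\,ds
\]
is non-increasing. Some link ends at $o$, so the variation of $x_o$ on every late interval of length $h_*$ is at most some number $V_0$, depending on the solution.

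\textbf{Step 2: small values propagate backward.} Let $X$ be a nonnegative solution, $(i,j)\in\E$ and $\tau>0$. Variation of constants gives
\begin{equation}\label{eq.prop}
X_i(t)\ge\bar a_{ij}(1-e^{-\varepsilon\tau})\min_{s\in[t-\tau,t]}X_j(s-h_{ij}).
\end{equation}

\textbf{Step 3: contradiction.} Suppose that $D_\infty\dfb\lim D(t)>0$. Choose an integer $M>V_0/D_\infty$ and put $b=h_*/M$. By~\eqref{eq.walk}, applied to two label sums that differ by a coordinate vector, each $c_l$ is a difference of the delays of two closed walks at $o$. Since $d\ge2$, two closed walks at $o$ have incommensurate delays. Consequently, for some $\ell>0$, every interval of length $b/2$ in $[\ell,\infty)$ contains the delay of a walk from $i$ to $o$, for each $i$. Put $\ell'=\ell+2\bar h$, $m=\lceil\ell'/h_*\rceil$ and $\tau=b/(2m)$.

For large $T$, split $[T-\ell',T-\ell'+h_*]$ into $M$ intervals of length $b$, and let $J$ be one of them. Choose $i$ and $t\in[T-\bar h,T]$ with $x_i(t)=\Lambda(T)$. There is a walk from $i$ to $o$ such that $t$ minus its delay lies in the right half of $J$. It has at most $m$ links.

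Apply~\eqref{eq.prop} along this walk to $X=\Lambda(T-\ell')-x$. The additional time shifts total at most $b/2$, so we end at an instant of $J$. As $T\to\infty$, we have $X_i(t)\to0$, while the factors in~\eqref{eq.prop} stay fixed. Hence $\max_Jx_o\ge\Lambda(T)-o(1)$. In the same way, $\min_Jx_o\le\lambda(T)+o(1)$. The variation of $x_o$ over the $M$ intervals is then at least $MD_\infty-o(1)>V_0$, which contradicts Step~1.

\textbf{Step 4: the case $d=1$.} Choose $\omega>0$ with $\omega c\in2\pi\Z^r$, where in this step $\pi$ is the usual constant. The functions $X_i(t)=\cos\omega(t-\phi_i)$ satisfy $X_j(t-h_{ij})=X_i(t)$. Take $\alpha_i(t)=t^2$ and $E(t)=(\omega/h_*)\bigl((T-\bar h)^{-1}-t^{-1}\bigr)$. Then $E$ is increasing and $t^2(E(t)-E(t-h_{ij}))\ge\omega\ge|\dot X_i|$. Hence $\pm X+E$ are supersolutions for $t\ge T$. For large $T$, the solution with history $X$ satisfies $|x_i-X_i|\le E\le1/2$ and does not converge. $\blacksquare$

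\subsection{Proof of Proposition~\ref{prop.off}}

By Dirichlet's theorem, there are arbitrarily large integers $q$ for which all $qh_{ij}$ are arbitrarily close to integers $m_{ij}$. For a suitable $q$ and $1/\tau\dfb q-1/(8\bar h)$, we get
\[
h_{ij}=(m_{ij}-\eta_{ij})\tau,\qquad0<\eta_{ij}<1/4,\qquad m_{ij}\ge1.
\]
Let $\chi(t)=1$ if $t$ modulo $\tau/2$ lies in $[0,\tau/4]$, and $\chi(t)=0$ otherwise. Start at $l_0\tau$, where $l_0$ is a large integer. Take the history equal to $0$ on the intervals $(l\tau,(l+\frac12)\tau]$ and to $1$ elsewhere. Put $\bar m=\max m_{ij}$, $b_l=0$ for $l<l_0$, and $b_l=b_{l-1}+(l-\bar m)^{-2}$ for $l\ge l_0$. We prove by induction on $l$ that
\begin{equation}\label{eq.off}
x_i((l+s)\tau)\le b_l+l^{-8\min\{s,1/4\}}\qquad\forall s\in[0,1/2],\ i\in\V.
\end{equation}

The history satisfies this bound. Let $l\ge l_0$ and $s\in[0,1/4]$. The delayed instants are $(l-m_{ij}+s+\eta_{ij})\tau$, so every value received by agent $i$ is at most
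\[
b_l+(l-\bar m)^{-8(s+\eta_{ij})}\le b_l+\tfrac12l^{-8s}.
\]
For large $M$ and $l_0$, the total rate $\tau\sum_ja_{ij}$, measured in the variable $s$, is at least $16\ln l$. Then $b_l+l^{-8s}$ is an upper solution of the scalar equation for $x_i$, and it is at least $1$ at $s=0$. This proves~\eqref{eq.off} for $s\le1/4$. For $s\in[1/4,1/2]$, the value $x_i$ does not change.

The same argument applies to $1-x$, shifted by $\tau/2$. Since $\sup_lb_l<1/4$ for large $l_0$, no $x_i$ converges. $\blacksquare$

\section{Conclusion}

On a fixed strongly connected graph with constant positive delays, the bound~\eqref{eq.load} can be relaxed but cannot be removed from the criteria of~\cite{PC}. For weights bounded below and almost all delays, the admissible growth is a power of $\ln t$, and the critical exponent is the cycle rank. For arbitrary constant positive delays, the resonance defect determines the critical ripple under slowly varying gains and the exponential part of the worst-case convergence time, both up to constant factors. We have not optimized these constants or tracked their dependence on the network. Whether the two constants in Theorem~\ref{thm.ripple} can be merged, after a suitable choice of the norm in~\eqref{eq.defect}, remains open.

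\appendices
\section{Proof of Lemma~\ref{lem.arith}}

Let $b=(b_1,\dots,b_d)$, with $b_1>0$, be a basis of the additive group generated by $c_1,\dots,c_r$. If $d=r$, take $b=\pm c$. The entries of $b$ and $c$ are integer combinations of each other, so $\dist(\omega b,\Z^d)$ and $\dist(\omega c,\Z^r)$ agree up to constant factors. If $d=1$, the choice $\omega=\lceil b_1\rceil/b_1$ gives $1/g\le\Delta(g)\le C/g$.

Let $d\ge2$, $\xi=(b_2,\dots,b_d)/b_1$ and $Q=\lceil g^{1/d}\rceil$. Dirichlet's theorem gives an integer $1\le q\le Q^{d-1}$ with $\dist(q\xi,\Z^{d-1})\le C/Q$. The choice $\omega=\lceil b_1\rceil q/b_1$ yields $\Delta(g)\le Cg^{-1/d}$.

For the lower bound, suppose that for each $\mu>1/(d-1)$ there is $\delta_\mu>0$ such that
\begin{equation}\label{eq.dioph}
\dist(q\xi,\Z^{d-1})\ge\delta_\mu q^{-\mu}\qquad\forall q=1,2,\dots
\end{equation}
By the Borel--Cantelli lemma, this holds for almost all $\xi$, and hence for almost all delays. By Schmidt's theorem~\cite{Schmidt}, it holds whenever $1,\xi_1,\dots,\xi_{d-1}$ are real algebraic numbers that are linearly independent over $\mathbb Q$. This covers algebraic delays.

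Let $\omega$ attain the minimum in~\eqref{eq.defect}, and let $q$ be an integer nearest to $\omega b_1$. For large $g$ we have $1\le q\le Cg\Delta(g)$ and $\dist(q\xi,\Z^{d-1})\le C\Delta(g)$. By~\eqref{eq.dioph}, $g^\mu\Delta(g)^{1+\mu}$ is bounded away from zero. Since $\mu/(1+\mu)\to1/d$ as $\mu\to1/(d-1)$, this proves~\eqref{eq.typical}. $\blacksquare$

\end{document}
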